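\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem*{Remark}{Remark}
\newtheorem*{Example}{Example}
\newcommand{\CH}{\mathcal H}
\newcommand{\CP}{\mathcal P}
\newcommand{\CN}{\mathcal N}
\newcommand{\CE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }

\begin{document}
\title{Exponential mixing of nonlinear functional autoregressive models\\ beyond the Cameron--Martin space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk bounds for nonparametric estimators of functional time series often assume exponential $\beta$-mixing. For stable nonlinear functional autoregressive (NFAR) models with Gaussian noise, this property is known when the autoregression operator takes values in the Cameron--Martin space of the noise. We prove it under a weaker condition, in which a Hilbert--Schmidt norm is replaced by the Schatten norm of order four. The noise only needs a Gaussian component, and the exponent four is optimal for every covariance of infinite rank. As an application, we show that stable Urysohn models on the $d$-dimensional torus with Mat\'ern-type noise mix exponentially once the kernel gains more than $d/4$ derivatives, however smooth the noise is. For Hammerstein models with a Bessel kernel of order $s$ we obtain a complete classification. They mix exponentially if $s>d/4$ or if the nonlinearity is affine on some interval. Otherwise every $\beta$-mixing coefficient equals one.
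\end{abstract}

\section{Introduction}

Curves and spatial fields recorded at successive times are commonly modelled as a time series in a Hilbert space $\CH$ (Bosq, 2000). The basic nonlinear model is the NFAR model
\begin{equation}\label{far}
X_{t+1}=\Psi_0(X_t)+\xi_t,\qquad t=0,1,\dots,
\end{equation}
with i.i.d.\ noise $\{\xi_t\}$. The operator $\Psi_0$ can be estimated by kernel smoothing (Zhu and Politis, 2017) or by deep neural networks (Suzuki and Terada, 2026). Both analyses need fast decay of mixing coefficients. In infinite dimensions this is hard to verify, because a typical translate of the noise law is singular with respect to that law.

Existing results avoid the difficulty by restricting the range of $\Psi_0$. Suzuki and Terada (2026, Theorem 3.1 and Corollary 3.2) proved exponential ergodicity and exponential $\beta$-mixing when $\xi_t\sim\CN(0,Q)$, $Q$ is injective, and
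\begin{equation}\label{ST}
\Psi_0=Q\circ m_0,\qquad \|m_0(x)\|\le c_1\|x\|+c_2,\qquad c_1\|Q\|_{\rm op}<1 .
\end{equation}
The weakest range condition we know of comes from the study of randomly kicked partial differential equations. Jak\v si\'c, Nersesyan, Pillet and Shirikyan (2015, Theorem 1.2) proved exponential ergodicity for continuous, compact and dissipative $\Psi_0$ whose values are admissible shifts of the noise law. For Gaussian noise, the admissible shifts form the Cameron--Martin space $\mathrm{Im}(Q^{1/2})$. Their theorem also covers non-Gaussian product laws. For linear models, see Allam and Mourid (2002).

Range conditions ask more of the operator as the noise becomes smoother. Consider the Hammerstein model
\begin{equation}\label{ham}
X_{t+1}=(1-\Delta)^{-s/2}\,\tau(X_t)+\xi_t
\end{equation}
on the $d$-dimensional torus, where a nonconstant function $\tau$ acts pointwise and $Q=(1-\Delta)^{-r}$ with $r>d/2$. Condition \eqref{ST} forces $s\ge2r$, and the Cameron--Martin condition forces $s\ge r$. In this paper we show that the true threshold is $s>d/4$, whatever the value of $r$.

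The reason is that $\Psi_0(X_t)$ is a random shift, and a Gaussian measure tolerates much rougher centred random shifts than deterministic ones. The role of fourth powers is classical for shifts with independent symmetric coordinates (Okazaki and Sato, 1994, and the references there). Fernique (2003) related absolute continuity to couplings that differ by a Cameron--Martin vector. Our shifts have dependent coordinates. We treat them by adapting the martingale coupling of Eldan, Mikulincer and Zhai (2020), and we generate the noise one scale at a time, as in Barashkov and Gubinelli (2020).

Below the threshold, mixing fails because the present reveals the past, as in the scalar example of Andrews (1984). We read off the past from a second-order term of a quadratic variation. Anderes (2010) used this device for Mat\'ern fields; see also Pillai (2026). Related questions of equivalence and singularity in continuous time are studied by Mattingly, Romito and Su (2022) and by Coe and Tolomeo (2024).

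Our contributions are the following.
\begin{itemize}
\item We prove exponential ergodicity and $\beta$-mixing under a Schatten-$4$ condition. This contains the theorem of Suzuki and Terada and the Gaussian case of the mixing theorem of Jak\v si\'c et al. It also applies when $\Psi_0(X_t)$ almost surely lies outside the Cameron--Martin space.
\item We show that no exponent larger than $4$ suffices, for any $Q$ of infinite rank.
\item We verify the condition for Urysohn operators that gain $s>d/4$ derivatives, and we determine exactly when \eqref{ham} is $\beta$-mixing.
\end{itemize}
Section~\ref{s2} fixes the setting. Section~\ref{s3} states the general theorem and its optimality. Section~\ref{s4} treats integral operators, and Section~\ref{s5} concludes. All proofs are in the appendix.

\section{Preliminaries}\label{s2}
\subsection{Notation}

Let $\CH$ be a real separable Hilbert space with norm $\|\cdot\|$, and let $\mathbb B_R=\{x:\|x\|\le R\}$. For a nonnegative self-adjoint trace-class operator $Q$, the Cameron--Martin space is $\CH_Q=\mathrm{Im}(Q^{1/2})$. Its norm is $\|h\|_Q=\|Q^{-1/2}h\|$, where $Q^{-1/2}$ is the pseudo-inverse, and we set $\|h\|_Q=\infty$ for $h\notin\CH_Q$.

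For a compact operator $\Gamma$ from a Hilbert space into $\CH_Q$, the Schatten norm $\|\Gamma\|_p$ is the $\ell^p$ norm of its singular values. These are computed with the norm $\|\cdot\|_Q$ on the target. The inclusion $\CH_Q\subset\CH$ is Hilbert--Schmidt. Hence a predictable process of operators $\Gamma_t:\ell^2\to\CH_Q$ with $\E\int_0^1\|\Gamma_t\|_{\rm op}^2dt<\infty$ has an $\CH$-valued It\^o integral against a cylindrical Brownian motion on $\ell^2$ (Da Prato and Zabczyk, 2014, Chapter 4).

We write $\|\mu-\mu'\|_{\TV}=\sup_A|\mu(A)-\mu'(A)|$, and $\Phi$ is the standard normal distribution function. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants.

\subsection{Nonlinear functional autoregressive model}

In \eqref{far}, the map $\Psi_0:\CH\to\CH$ is Borel, and $\{\xi_t\}$ is an i.i.d.\ sequence with law $\mu$, independent of $X_0$. We write $X^x_t$ for the solution with $X_0=x$ and $\CP^t(x,\cdot)$ for its law.

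\begin{Assumption}\label{a1}
There are $\varepsilon\in(0,1]$, a covariance operator $Q$ and a probability measure $\nu$ on $\CH$ such that $\mu\ge\varepsilon\,\CN(0,Q)*\nu$.
\end{Assumption}

\begin{Remark}
The operator $Q$ need not be injective. The assumption covers Gaussian noise plus any independent perturbation. It also covers scale mixtures $S\zeta$, such as Student-$t$ processes, where $\zeta\sim\CN(0,Q)$ and $S$ is an independent scalar with $\PP(S\ge1)>0$. Indeed, $\CN(0,S^2Q)=\CN(0,Q)*\CN(0,(S^2-1)Q)$ when $S\ge1$.
\end{Remark}

\section{Main Results}\label{s3}
\subsection{Random shifts outside the Cameron--Martin space}

Adding an independent $\CN(0,\theta_k^2)$ variable to the $k$-th term of a standard Gaussian sequence changes its variance to $1+\theta_k^2$. By Kakutani's theorem, the law stays equivalent exactly when $\sum\theta_k^4<\infty$. The shift itself lies in the Cameron--Martin space only when $\sum\theta_k^2<\infty$. The following quantity extends these two sums to general shifts.

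For $p\ge2$ and a random element $Z$ of $\CH$, define
\begin{equation}\label{energy}
\CE_p(Z)=\inf\Big\{\E\|h\|_Q^2+\E\int_0^1\|\Gamma_t\|_p^p\,dt\ :\ Z\overset{d}{=}h+\int_0^1\Gamma_t\,dB_t\Big\}\in[0,\infty].
\end{equation}
Here $B$ is a cylindrical Brownian motion on $\ell^2$ over an arbitrary stochastic basis, $\Gamma_t:\ell^2\to\CH_Q$ is predictable, and $h$ is any $\CH_Q$-valued random element on the same space.

The choice $\Gamma=0$ gives $\CE_p(Z)\le\E\|Z\|_Q^2$. By It\^o's isometry, $\CE_2(Z)$ is finite if and only if $\E\|Z\|_Q^2$ is. Thus $p=2$ is the Cameron--Martin condition. We shall need only $p=4$.

\subsection{Exponential $\beta$-mixing}

The $\beta$-mixing coefficients of a Markov chain are given by (Davydov, 1973)
\begin{equation}\label{beta}
\beta(j)=\sup_{t\ge0}\E\big\|\CP^j(X_t,\cdot)-\Law(X_{t+j})\big\|_{\TV},\qquad j\ge1 .
\end{equation}
For a stationary chain with marginal law $\pi$, this equals $\|\Law(X_0,X_j)-\pi\otimes\pi\|_{\TV}$. The strong mixing coefficient $\alpha(j)$ is the supremum of $|\PP(A\cap A')-\PP(A)\PP(A')|$ over $t\ge0$, $A\in\sigma(X_i:i\le t)$ and $A'\in\sigma(X_i:i\ge t+j)$. The largest possible values are $\beta(j)=1$ and $\alpha(j)=1/4$.

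\begin{Assumption}\label{a2}
There are $\rho\in(0,1)$, $\kappa>0$ and a Borel function $V:\CH\to[0,\infty)$ with bounded sublevel sets such that $\CP V\le\rho V+\kappa$.
\end{Assumption}

\begin{Assumption}\label{a3}
For every $R>0$ there are integers $n,m\ge0$ and a Borel set $G\subset\CH$ such that
\[
\inf_{x\in\mathbb B_R}\CP^n(x,G)>0\qquad\text{and}\qquad \sup_{x\in G}\CE_4\big(\Psi_0(X^x_m)\big)<\infty .
\]
\end{Assumption}

Assumption~\ref{a2} is the usual stability condition. It holds with $V(x)=\|x\|^q$ if $\E\|\xi_0\|^q<\infty$ for some $q\in(0,1]$ and $\|\Psi_0(x)\|\le c\|x\|+c'$ with $c<1$.

\begin{Theorem}[Exponential ergodicity]\label{main}
Under Assumptions~\ref{a1}--\ref{a3}, the chain \eqref{far} has a unique invariant distribution $\pi$, and $\int V\,d\pi<\infty$. There are $C<\infty$ and $\lambda\in(0,1)$ such that
\[
\|\CP^t(x,\cdot)-\pi\|_{\TV}\le C\lambda^t\,(1+V(x)),\qquad x\in\CH,\ t\ge0 .
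\]
\end{Theorem}

\begin{Corollary}[Exponential $\beta$-mixing]\label{cor}
Under Assumptions~\ref{a1}--\ref{a3}, every solution with $\E V(X_0)<\infty$ satisfies $\beta(j)\lesssim\lambda^j$. This includes the stationary solution.
\end{Corollary}

\begin{Remark}
If $\Psi_0$ maps bounded subsets of $\CH$ to bounded subsets of $\CH_Q$, then Assumption~\ref{a3} holds with $n=m=0$, $G=\mathbb B_R$ and $\Gamma=0$. This is the situation of Jak\v si\'c et al.\ (2015) when the noise is Gaussian. It includes \eqref{ST}, because $\|Qm_0(x)\|_Q\le\|Q\|_{\rm op}^{1/2}\|m_0(x)\|$. With $V(x)=\|x\|$ we therefore recover Theorem 3.1 and Corollary 3.2 of Suzuki and Terada (2026).
\end{Remark}

The next example shows both that Assumption~\ref{a3} is strictly weaker than the range conditions and that its exponent is the best possible.

\begin{Example}
Let $\mu=\CN(0,Q)$, where $Q$ is any covariance of infinite rank. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenvectors $e_k$. Put $y_0(x)=0$ and
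\[
y_k(x)=\lambda_{2k}^{-1/2}\langle x,e_{2k}\rangle,\qquad z_k(x)=\lambda_{2k-1}^{-1/2}\langle x,e_{2k-1}\rangle,\qquad k\ge1 .
\]
Let $i(k)$ be the exponent of $2$ in the prime factorization of $k$. For $\frac12\ge\theta_1\ge\theta_2\ge\dots>0$, define
\begin{equation}\label{ex}
\Psi_0(x)=\sum_{k\ge1}\theta_k\,\Phi\big(y_{i(k)}(x)\big)\,z_k(x)\,\lambda_{2k}^{1/2}e_{2k}.
\end{equation}
This map is continuous and $\|\Psi_0(x)\|\le\|x\|/2$, so Assumptions~\ref{a1} and~\ref{a2} hold. If $\sum\theta_k^2=\infty$, the terms with odd $k$ show that $\Psi_0(X_t)\notin\CH_Q$ almost surely for $t\ge1$.
\end{Example}

\begin{Theorem}[Optimality of the exponent]\label{opt}
The model \eqref{ex} has a stationary solution, and $\sup_{x\in\CH}\CE_p(\Psi_0(X_1^x))\le\sum_k\theta_k^p$ for all $p\ge2$. If $\sum\theta_k^4<\infty$, this solution is exponentially $\beta$-mixing. If $\sum\theta_k^4=\infty$, then $\alpha(j)=1/4$ for all $j$.

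In particular, the choice $\theta_k=k^{-1/4}/2$ shows that Theorem~\ref{main} and Corollary~\ref{cor} become false if $\CE_4$ is replaced by $\CE_p$ for any $p>4$.
\end{Theorem}

\section{Applications to integral operators}\label{s4}

In this section $D=\R^d/\Z^d$ and $\CH=L^2(D)$. We use the real orthonormal basis $e_k(u)=\cos(2\pi k\cdot u)+\sin(2\pi k\cdot u)$, $k\in\Z^d$. Let $H^{\sigma,p}=(1-\Delta)^{-\sigma/2}L^p(D)$ and $H^\sigma=H^{\sigma,2}$. Let $C^\gamma$ be the H\"older space on $D$. H\"older exponents are always taken positive and non-integer.

\begin{Assumption}\label{a4}
$\mu=\CN(0,Q)$, where $Qe_k=\lambda_ke_k$ and $\lambda_k=\lambda_{-k}\asymp(1+|k|)^{-2r}$ for some $r>d/2$.
\end{Assumption}

The noise is then a stationary random field, and $\CH_Q=H^r$ with equivalent norms. The periodic Mat\'ern field of smoothness $r_0:=r-d/2$ is an example.

\subsection{Urysohn operators}

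Consider the Urysohn operator
\begin{equation}\label{ury}
\Psi_0(x)(u)=\int_D f(u,v)\,\tau\big(u,v,x(v)\big)\,dv .
\end{equation}

\begin{Assumption}\label{a5}
The operator $\Psi_0$ has the form \eqref{ury}, and the following hold for some $s>0$.
\begin{itemize}
\item[(a)] $\sup_u\int|f(u,v)|\,dv+\sup_v\int|f(u,v)|\,du<\infty$. The integral operator $K$ with kernel $f$ is bounded from $H^{\sigma,p}$ to $H^{\sigma+s,p}$ for all $\sigma\in[0,r]$ and $p\in[2,\infty)$.
\item[(b)] $\tau\in C^\infty(D\times D\times\R)$. The function $\tau(u,v,y)$ and each of its partial derivatives are $O(1+|y|)$, uniformly in $(u,v)$.
\end{itemize}
\end{Assumption}

Part (a) holds for $K=(1-\Delta)^{-s/2}$. Its kernel, the Bessel kernel, is positive and has integral one. For $s<d$ it behaves like $|u-v|^{s-d}$ near the diagonal.

\begin{Theorem}\label{urythm}
Suppose that Assumptions~\ref{a4} and~\ref{a5} hold with $s>d/4$. Then Assumption~\ref{a3} holds. Hence the conclusions of Theorem~\ref{main} and Corollary~\ref{cor} hold under Assumption~\ref{a2}, for instance whenever $\tau$ is bounded.
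\end{Theorem}

For these models, the theorem verifies the mixing hypothesis of the oracle inequality of Suzuki and Terada (2026, Theorem 4.1).

\subsection{Classification of Hammerstein models}

\begin{Theorem}[Sharp threshold]\label{class}
Consider \eqref{ham} with $s>0$ under Assumption~\ref{a4}. Let $\tau\in C^\infty(\R)$ satisfy $|\tau(y)|\le c|y|+c'$ with $c<1$, and let each derivative of $\tau$ be $O(1+|y|)$. Then a stationary solution exists, and the following dichotomy holds.
\begin{itemize}
\item[(a)] If $s>d/4$, or if $\tau$ is affine on some nonempty open interval, then the conclusions of Theorem~\ref{main} and Corollary~\ref{cor} hold with $V(x)=\|x\|$.
\item[(b)] Otherwise every stationary solution has $\beta(j)=1$ for all $j$. If moreover $(\tau')^2$ is injective, then $\alpha(j)=1/4$ for all $j$.
\end{itemize}
\end{Theorem}

\begin{Example}
The model $X_{t+1}=(1-\Delta)^{-1}\tanh(X_t)+\xi_t$ is exponentially $\beta$-mixing for every $r>d/2$ when $d\le7$. It is not $\beta$-mixing for any $r$ when $d\ge8$.

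Next take the softplus function $\tau(y)=\frac12\log(1+e^y)$ and $s\le d/4$. Then $\Psi_0$ is a compact strict contraction and the noise is a nondegenerate Gaussian field. Nevertheless the stationary solution is not even strongly mixing.
\end{Example}

\section{Conclusion}\label{s5}

Exponential mixing of an NFAR model does not require the operator to take values in the Cameron--Martin space. A Schatten-$4$ bound on the fluctuations of $\Psi_0(X_t)$ is enough, and the exponent is optimal. For the model \eqref{ham}, this replaces the requirements $s\ge2r$ and $s\ge r$ by the sharp condition $s>d/4$.

Some questions remain. Assumption~\ref{a3} is a sufficient condition, and we do not claim that it is necessary in general. Assumption~\ref{a1} need not hold for the non-Gaussian product laws treated by Jak\v si\'c et al.\ (2015), and an analogue of Lemma~\ref{absorb} for such laws would be useful. Finally, Section~\ref{s4} concerns periodic domains, and we have not studied the effect of a boundary.

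\appendix
\section{Proofs of the results in Section~\ref{s3}}

We split the Gaussian component of the noise into two independent halves. The first half turns the rough shift into a Cameron--Martin shift. The second half turns that shift into overlap in total variation.

\begin{Lemma}\label{absorb}
If $\CE_4(Z)<L$, there are jointly distributed random elements $\zeta\sim\CN(0,Q/2)$ and $U$ such that
\[
\Law(Z)*\CN(0,Q/2)=\Law(\zeta+U),\qquad \E\|U\|_Q^2\le2L .
\]
\end{Lemma}

\begin{proof}
Take a representation $(h,\Gamma,B)$ in \eqref{energy} with cost less than $L$. Enlarge the stochastic basis by an independent $Q$-Wiener process $W$, which is a cylindrical Brownian motion on $\CH_Q$. Put $c=2^{-1/2}$, and let $\Sigma_t=(c^2I+\Gamma_t\Gamma_t^*)^{1/2}$, an operator on $\CH_Q$. Define
\[
W'_t=\int_0^t\Sigma_u^{-1}\big(c\,dW_u+\Gamma_u\,dB_u\big).
\]
Both integrands are contractions into $\CH_Q$, so $W'$ is a continuous $\CH$-valued martingale. We have $\Sigma_u^{-1}(c^2I+\Gamma_u\Gamma_u^*)\Sigma_u^{-1}=I$. Hence, for $\phi\in\CH$, the martingale $\langle W'_t,\phi\rangle$ has quadratic variation $t\|Q\phi\|_Q^2=t\langle Q\phi,\phi\rangle$. By L\'evy's characterization, $\zeta:=cW_1'\sim\CN(0,Q/2)$.

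Now put
\[
U_0:=\int_0^1\Gamma_t\,dB_t+cW_1-\zeta=\int_0^1(I-c\Sigma_t^{-1})\big(c\,dW_t+\Gamma_t\,dB_t\big).
\]
The squared Hilbert--Schmidt norms of the two integrands, as operators into $\CH_Q$, add up to
\[
\operatorname{tr}\big[(I-c\Sigma_t^{-1})\Sigma_t^2(I-c\Sigma_t^{-1})\big]=\|\Sigma_t-cI\|_2^2\le\frac{\|\Gamma_t\Gamma_t^*\|_2^2}{4c^2}=\frac12\|\Gamma_t\|_4^4 .
\]
The inequality follows by applying $0\le\sqrt{c^2+y}-c\le y/(2c)$ to the eigenvalues of $\Gamma_t\Gamma_t^*$. It\^o's isometry in $\CH_Q$ gives $\E\|U_0\|_Q^2\le\frac12\E\int_0^1\|\Gamma_t\|_4^4dt$.

Let $U=h+U_0$. Then $\E\|U\|_Q^2\le2L$, and $\zeta+U=h+\int_0^1\Gamma_t\,dB_t+cW_1$ has the required law.
\end{proof}

\begin{Lemma}\label{overlap}
If $\PP(\|Y-Y'\|_Q\le b)\ge\delta$, then
\[
\big\|\Law(Y)*\CN(0,Q/2)-\Law(Y')*\CN(0,Q/2)\big\|_{\TV}\le1-2\delta\,\Phi(-b/\sqrt2).
\]
\end{Lemma}

\begin{proof}
By the Cameron--Martin formula, $\|\CN(y,Q/2)-\CN(y',Q/2)\|_{\TV}=1-2\Phi(-\|y-y'\|_Q/\sqrt2)$ when $y-y'\in\CH_Q$. Condition on $(Y,Y')$.
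\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $R$ and take $n,m,G$ from Assumption~\ref{a3}. Put $Z_x=\Psi_0(X_m^x)$ and choose $L>\sup_{x\in G}\CE_4(Z_x)$.

Let $x,x'\in G$, and apply Lemma~\ref{absorb} to $Z_x$ and $Z_{x'}$. The two resulting pairs have the same first marginal. By the gluing lemma we may realize them as $(\zeta,U)$ and $(\zeta,U')$ with a common $\zeta$. Then $\E\|U-U'\|_Q^2\le8L$, so $\|U-U'\|_Q\le4\sqrt L$ with probability at least $1/2$. Lemma~\ref{overlap}, applied to $\zeta+U$ and $\zeta+U'$, gives
\[
\big\|\Law(Z_x)*\CN(0,Q)-\Law(Z_{x'})*\CN(0,Q)\big\|_{\TV}\le1-\Phi(-\sqrt{8L}).
\]
We have $\CP^{m+1}(x,\cdot)=\Law(Z_x)*\mu$, and convolution does not increase total variation. Assumption~\ref{a1} therefore yields
\[
\sup_{x,x'\in G}\|\CP^{m+1}(x,\cdot)-\CP^{m+1}(x',\cdot)\|_{\TV}\le1-\varepsilon\,\Phi(-\sqrt{8L})<1 .
\]
The theorem follows from Lemma~\ref{harris}.
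\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Assumption~\ref{a2} gives $\sup_t\E V(X_t)\le\E V(X_0)+\kappa/(1-\rho)$. By convexity, $\|\Law(X_{t+j})-\pi\|_{\TV}\le\E\|\CP^j(X_t,\cdot)-\pi\|_{\TV}$. Hence \eqref{beta} and Theorem~\ref{main} give $\beta(j)\le2C\lambda^j(1+\sup_t\E V(X_t))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{opt}]
In coordinates, the model reads
\begin{equation}\label{coord}
z_k(X_{t+1})=z_k(\xi_t),\qquad y_k(X_{t+1})=\theta_k\Phi\big(y_{i(k)}(X_t)\big)z_k(X_t)+y_k(\xi_t).
\end{equation}
The noise coordinates are i.i.d.\ standard normal. Thus the variables $z_k(X_1^x)$ are i.i.d.\ standard normal and independent of $(y_k(X_1^x))_k$. Realize the former as the coordinates of $B_1$, and let the latter be measurable at time $0$. Then $\Psi_0(X_1^x)$ has the law of $\int_0^1\Gamma\,dB_t$, where $\Gamma$ is constant in time and has singular values $\theta_k\Phi(y_{i(k)}(X_1^x))\le\theta_k$. This proves the bound on $\CE_p$.

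Index the noise by $t\in\Z$. Since $i(k)<k$, the equations \eqref{coord} define the coordinates of a stationary causal solution by induction on $k$. The coordinates have uniformly bounded second moments, so they define elements of $\CH$. If $\sum\theta_k^4<\infty$, Corollary~\ref{cor} applies with $G=\CH$, $n=0$ and $m=1$.

Suppose that $\sum\theta_k^4=\infty$, and let $Y_t=(y_k(X_t))_k$. This sequence is a function of $(y_k(\xi_{t-1}))_k,\xi_{t-2},\xi_{t-3},\dots$. Given $Y_t$, the variables $y_k(X_{t+1})$ are therefore independent, centred and normal, with variances $1+\theta_k^2\Phi(y_{i(k)}(X_t))^2$.

Fix $i\ge1$. The set $\{k:i(k)=i\}$ is an arithmetic progression and $\theta_k$ is monotone. Hence $\Theta_n:=\sum_{k\le n,\,i(k)=i}\theta_k^4\to\infty$. The statistic
\[
\Theta_n^{-1}\sum_{k\le n,\ i(k)=i}\theta_k^2\big(y_k(X_{t+1})^2-1\big)
\]
has conditional mean $\Phi(y_i(X_t))^2$ and conditional variance at most $4/\Theta_n$. Since $\Phi^2$ is injective, $Y_t$ is almost surely a function of $Y_{t+1}$. The event $\{y_1(X_0)>0\}$ has probability $1/2$, and it agrees up to a null set with an event in $\sigma(X_j)$. Thus $\alpha(j)=1/4$.
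\end{proof}

\section{Proofs of the results in Section~\ref{s4}}

We use the standard embeddings $C^\gamma\subset H^{\sigma,p}$ for $\sigma<\gamma$, and $H^{\sigma,p}\subset C^\gamma$ for $\sigma-d/p>\gamma$. For $\sigma<r_0$, the field $(1-\Delta)^{\sigma/2}\xi_0$ is stationary Gaussian with finite variance. Hence $\E\|\xi_0\|_{H^{\sigma,p}}^p<\infty$ for all finite $p\ge2$, and so
\begin{equation}\label{noise}
\E\|\xi_0\|_{C^\gamma}^p<\infty\qquad(\gamma<r_0,\ p<\infty).
\end{equation}

For a smooth function $F$ on $D\times\R$, let $[F]_M$ be the supremum of $|\partial F(v,y)|/(1+|y|)$ over $(v,y)$ and over all partial derivatives $\partial$ of order at most $M$. Under Assumption~\ref{a5}, expand $\tau(u,v,y)=\sum_{\ell\in\Z^d}e_\ell(u)\tau_\ell(v,y)$. Then
\begin{equation}\label{series}
\Psi_0(x)=\sum_\ell e_\ell\,K\big[\tau_\ell(\cdot,x(\cdot))\big].
\end{equation}
Integration by parts in $u$ shows that, for each $M$, $[\tau_\ell]_M$ decays faster than any power of $|\ell|$. The norm of multiplication by $e_\ell$ on $H^{\sigma,p}$ grows only polynomially. Thus any bound on the terms of \eqref{series} that is linear in some $[\tau_\ell]_M$ can be summed over $\ell$.

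\begin{Lemma}\label{reg}
Suppose that Assumptions~\ref{a4} and~\ref{a5} hold with any $s>0$, and let $\gamma<r_0$.
\begin{itemize}
\item[(i)] If $\gamma'<\gamma+s$, then $\Psi_0$ maps bounded subsets of $C^\gamma$ to bounded subsets of $C^{\gamma'}$.
\item[(ii)] There is $n\ge1$ with the following property. For all $R,b$ there is $b'$ such that $x\in\mathbb B_R$ and $\max_{t<n}\|\xi_t\|_{C^\gamma}\le b$ imply $\|X_n^x\|_{C^\gamma}\le b'$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Choose $\sigma\in(0,\gamma)$ and $p\ge2$ with $\sigma+s-d/p>\gamma'$. Lemma~\ref{calc}(i) bounds $\tau_\ell(\cdot,x)$ in $C^\gamma\subset H^{\sigma,p}$. By \eqref{series}, $\Psi_0(x)$ is bounded in $H^{\sigma+s,p}\subset C^{\gamma'}$.

(ii) By linear growth and \eqref{series}, $\Psi_0$ maps bounded subsets of $L^p$ to bounded subsets of $H^{s,p}$. If $sp\le d$, this space embeds in $L^{p'}$ with $1/p'=1/p-s/(2d)$. If $sp>d$, it embeds in a H\"older space. Starting from $p=2$, we reach a bounded subset of a H\"older space in a fixed number of steps. By (i), each further step raises the exponent by at least $s/2$ until it reaches $\gamma$. The noise is bounded in all the intermediate spaces.
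\end{proof}

\begin{proof}[Proof of Theorem~\ref{urythm}]
Assumption~\ref{a5} remains true when $s$ is decreased, so assume $d/4<s\le d/2$. Put $\sigma=r-s>0$. The condition $s>d/4$ is equivalent to $\sigma<r_0+s$. We can therefore choose H\"older exponents $\gamma_0<r_0$ and $\gamma$ with
\[
\sigma<\gamma<\gamma_0+s .
\]
Fix $R$. By \eqref{noise} and Lemma~\ref{reg}(ii), there are $n$ and a closed ball $G$ of $C^{\gamma_0}$ such that $\CP^n(x,G)\ge1/2$ on $\mathbb B_R$. By Lemma~\ref{reg}(i), $a=\Psi_0(x)$ is bounded in $C^\gamma$ for $x\in G$. We take $m=1$ and bound $\CE_4(\Psi_0(a+\xi_0))$. All constants below are uniform in $x\in G$.

\step{Step 1 (Generating the noise scale by scale)}
Let $A_0=\{0\}$ and $A_j=\{k:2^{j-1}\le|k|_\infty<2^j\}$ for $j\ge1$. The intervals $I_j=[\frac{j}{j+1},\frac{j+1}{j+2})$, $j\ge0$, partition $[0,1)$ and have lengths $w_j=\frac1{(j+1)(j+2)}$. Define $J_t:\ell^2(\Z^d)\to\CH$ and $\eta_t$ by
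\[
J_tz=w_j^{-1/2}\sum_{k\in A_j}\lambda_k^{1/2}z_ke_k\quad(t\in I_j),\qquad \eta_t=\int_0^tJ_{t'}\,dB_{t'} .
\]
Then $\eta_1\sim\CN(0,Q)$. For $t\in I_j$, $\eta_t$ is a trigonometric polynomial of degree at most $2^j$. By Jensen's inequality and \eqref{noise}, $\sup_t\E\|\eta_t\|_\infty^p\le\E\|\eta_1\|_\infty^p<\infty$ for all $p\ge1$.

We have $e_k^2+e_{-k}^2=2$ and $\lambda_k=\lambda_{-k}$. Hence the variance $\varsigma(t)$ of $\eta_1(v)-\eta_t(v)$ does not depend on $v$.

\step{Step 2 (Martingale representation)}
Let $g$ be standard normal, and put
\[
F_{\ell,t}(v,y)=\E\,\tau_\ell\big(v,y+\varsigma(t)^{1/2}g\big),\qquad b_{\ell,t}=\partial_yF_{\ell,t}(\cdot,a+\eta_t).
\]
For each $M$ we have $[F_{\ell,t}]_M\lesssim[\tau_\ell]_M$, uniformly in $t$. For fixed $v$, the process $F_{\ell,t}(v,a(v)+\eta_t(v))$ is the martingale obtained by conditioning $\tau_\ell(v,a(v)+\eta_1(v))$ on $B$ up to time $t$. Apply It\^o's formula for $t<1$, where only finitely many coordinates of $B$ are involved. Letting $t\uparrow1$ in $L^2(\Omega\times D)$ gives
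\[
\tau_\ell(\cdot,a+\eta_1)=F_{\ell,0}(\cdot,a)+\int_0^1b_{\ell,t}\,J_t\,dB_t .
\]
The integral has norm $O([\tau_\ell]_1)$ in $L^2(\Omega;\CH)$, so we may sum over $\ell$ in \eqref{series}. We obtain $\Psi_0(a+\eta_1)=h+\int_0^1\Gamma_t\,dB_t$, where
\[
h=\sum_\ell e_\ell K\big[F_{\ell,0}(\cdot,a)\big],\qquad \Gamma_tz=\sum_\ell e_\ell K\big[b_{\ell,t}\,J_tz\big].
\]

\step{Step 3 (Bounding the two terms)}
Let $M=\lceil\gamma\rceil$. Lemma~\ref{calc}(i) and the embedding $C^\gamma\subset H^\sigma$ give $\|F_{\ell,0}(\cdot,a)\|_{H^\sigma}\lesssim[\tau_\ell]_M$. Since $K$ maps $H^\sigma$ to $H^r$, we get $\|h\|_Q\lesssim1$.

Let $t\in I_j$ and $N=2^j$. Bernstein's inequality gives $\|\eta_t\|_{C^\gamma}\lesssim N^\gamma\|\eta_t\|_\infty$. By Lemma~\ref{calc}(i),
\[
\|b_{\ell,t}\|_\infty+N^{-\gamma}\|b_{\ell,t}\|_{C^\gamma}\lesssim[\tau_\ell]_{M+1}(1+\|\eta_t\|_\infty)^{M+1}.
\]
The function $J_tz$ has degree at most $N$, and $\|J_tz\|\lesssim w_j^{-1/2}N^{-r}\|z\|_{\ell^2}$. Lemma~\ref{calc}(ii) and the identity $\sigma-r=-s$ now give
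\[
\|\Gamma_tz\|_Q\lesssim w_j^{-1/2}N^{-s}(1+\|\eta_t\|_\infty)^{M+1}\|z\|_{\ell^2}.
\]
The rank of $\Gamma_t$ is at most $|A_j|\le(2N)^d$. Therefore
\[
\E\int_0^1\|\Gamma_t\|_4^4\,dt\lesssim\sum_{j\ge0}w_j\cdot w_j^{-2}\,2^{j(d-4s)}=\sum_{j\ge0}(j+1)(j+2)\,2^{j(d-4s)}<\infty .\qedhere
\]
\end{proof}

For the rest of this appendix we work under the hypotheses of Theorem~\ref{class}, with $K=(1-\Delta)^{-s/2}$. Assumption~\ref{a5} holds. The operator $K$ has norm one on $L^2$ and on $L^\infty$, so Assumption~\ref{a2} holds with $V(x)=\|x\|$.

\begin{proof}[Proof of Theorem~\ref{class}: existence and part (a)]
The map $\Psi_0$ is continuous on $\CH$. It maps bounded sets to bounded subsets of $H^s$, which are relatively compact in $\CH$. Since $\sup_t\E\|X_t^0\|<\infty$, the laws of $X_t^0$ are tight. The Krylov--Bogoliubov theorem gives an invariant distribution.

If $s>d/4$, part (a) follows from Theorem~\ref{urythm}. Suppose instead that $\tau$ is affine with slope $\theta$ on $[y_0-\delta,y_0+\delta]$. Choose $m\ge1$ with $(m+1)s\ge r$. Put $\epsilon=\delta(1+|\theta|)^{-m}$ and $G=\{x\in C(D):\|x-y_0\|_\infty\le\epsilon\}$. We verify the two hypotheses of Lemma~\ref{harris}. The law $\mu$ has full support in $C(D)$, because $\CH_Q$ contains all trigonometric polynomials.

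Fix $R$. By Lemma~\ref{reg} there are $n$ and a compact subset of $C(D)$ that contains $\Psi_0(X_n^x)$ with probability at least $1/2$, for every $x\in\mathbb B_R$. The function $a\mapsto\PP(\|a+\xi_0-y_0\|_\infty<\epsilon)$ is positive and lower semicontinuous on $C(D)$. It is therefore bounded away from zero on this compact set. Hence $\inf_{x\in\mathbb B_R}\CP^{n+1}(x,G)>0$.

Next, drive the chains started at $x,x'\in G$ by the same noise. The event
\[
\max_{t<m}\big\|\xi_t-(y_0-\tau(y_0))\big\|_\infty\le\epsilon
\]
has positive probability and does not depend on $x,x'$. On this event, induction gives $\|X_t^x-y_0\|_\infty\le\epsilon(1+|\theta|)^t\le\delta$ for $t\le m$, and likewise for $x'$. Consequently
\[
\Psi_0(X_m^x)-\Psi_0(X_m^{x'})=(\theta K)^{m+1}(x-x'),
\]
which is bounded in $H^r$ uniformly over $x,x'\in G$. Lemma~\ref{overlap} gives
\[
\sup_{x,x'\in G}\|\CP^{m+1}(x,\cdot)-\CP^{m+1}(x',\cdot)\|_{\TV}<1 .\qedhere
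\]
\end{proof}

For part (b) we construct a statistic that recovers $\tau'(X_t)^2$ from $X_{t+1}$. Fix a nonzero, real, even $\varphi\in C_c^\infty(\R^d)$ supported in $\{1<|\omega|<2\}$. Write $N=2^j$, and define
\[
T_je_k=\varphi(k/N)e_k,\qquad \widetilde T_j=N^sT_jK .
\]
The operator $\widetilde T_j$ has the same form as $T_j$, with $\varphi(\omega)$ replaced by $\varphi(\omega)(N^{-2}+4\pi^2|\omega|^2)^{-s/2}$. Lemma~\ref{para} therefore applies to both families.

Let $v_j$ and $\tilde v_j$ be the pointwise variances of the stationary fields $T_j\xi_0$ and $\widetilde T_j\xi_0$. There is $j_0$ such that $\tilde v_j\asymp N^{d-2r}=N^{-2r_0}$ for $j>j_0$. For $x,\chi\in C(D)$, put
\[
S_j(x,\chi)=\frac{N^{2s}}{\tilde v_j}\int_D\chi\,\big\{(T_jx)^2-v_j\big\}\,du,\qquad \bar S_J(x,\chi)=\frac1J\sum_{j=j_0+1}^{j_0+J}S_j(x,\chi).
\]

\begin{Lemma}\label{recover}
Let $s\le d/4$, and let $\{X_t\}$ be a stationary solution of \eqref{ham}. For each $t$ and each $\chi\in C(D)$,
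\[
\lim_{J\to\infty}\bar S_J(X_{t+1},\chi)=\int_D\chi\,\tau'(X_t)^2\,du\qquad\text{almost surely}.
\]
\end{Lemma}

\begin{proof}
By stationarity we may take $t\ge1$. Since $T_jX_{t+1}=T_j\xi_t+N^{-s}\widetilde T_j\tau(X_t)$, we have $S_j(X_{t+1},\chi)=\mathrm I_j+\mathrm{II}_j+\mathrm{III}_j$, where
\[
\mathrm I_j=S_j(\xi_t,\chi),\qquad \mathrm{II}_j=\frac{2N^s}{\tilde v_j}\int\chi\,(T_j\xi_t)\,\widetilde T_j\tau(X_t),\qquad \mathrm{III}_j=\frac1{\tilde v_j}\int\chi\,\big(\widetilde T_j\tau(X_t)\big)^2 .
\]

\step{Step 1 (The noise term)}
Let $c_j$ be the covariance function of $T_j\xi_t$. By the Gaussian moment formula and Parseval's identity,
\begin{equation}\label{var}
\operatorname{Var}\int\chi\,(T_j\xi_t)^2=2\iint\chi(u)\chi(v)c_j(u-v)^2\,du\,dv\lesssim\sum_k\varphi(k/N)^4\lambda_k^2\lesssim N^{-d}\,\tilde v_j^2 .
\end{equation}
Thus $\mathrm I_j$ is centred, with variance $O(N^{4s-d})=O(1)$. The variables $\mathrm I_j$ involve disjoint sets of frequencies, so they are independent. By Kolmogorov's strong law, their Ces\`aro means tend to zero almost surely. This covers the endpoint $s=d/4$.

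\step{Step 2 (The signal term)}
By stationarity and Lemma~\ref{reg}, almost surely $X_t\in C^\gamma$ for all $\gamma<r_0$, and $\Psi_0(X_{t-1})\in C^{\gamma'}$ for some $\gamma'>r_0$. Choose $\gamma<r_0$ with $\gamma+\min(\gamma,1)>r_0$. Apply the second bound of Lemma~\ref{para} to $X_t$ and the first to $\Psi_0(X_{t-1})$. This gives
\begin{equation}\label{lin}
\big\|\widetilde T_j\tau(X_t)-\tau'(X_t)\,\widetilde T_j\xi_{t-1}\big\|_\infty=o(N^{-r_0})=o(\tilde v_j^{1/2})\qquad\text{almost surely}.
\end{equation}
The bound \eqref{var} also holds for $\widetilde T_j$. Apply it, with the Borel--Cantelli lemma, to a countable dense subset of $C(D)$ containing the constant $1$. It follows that, almost surely, the measures $\tilde v_j^{-1}(\widetilde T_j\xi_{t-1})^2du$ converge weakly to $du$. We may therefore test them against the random continuous function $\chi\,\tau'(X_t)^2$. Together with \eqref{lin} and the Cauchy--Schwarz inequality, this gives $\mathrm{III}_j\to\int\chi\,\tau'(X_t)^2$ almost surely.

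\step{Step 3 (The cross term)}
Step 2 with $\chi=1$ shows that $\|\widetilde T_j\tau(X_t)\|^2=O(\tilde v_j)$ almost surely. Given $X_t$, the variable $\mathrm{II}_j$ is centred, with variance
\[
\frac{4N^{2s}}{\tilde v_j^2}\big\|Q^{1/2}T_j\big(\chi\,\widetilde T_j\tau(X_t)\big)\big\|^2=O\big(N^{2s-2r}/\tilde v_j\big)=O(N^{2s-d}).
\]
This is summable in $j$, so $\mathrm{II}_j\to0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{class}(b)]
Let $\pi$ be the marginal law of a stationary solution. By Lemma~\ref{reg} we may regard $\pi$ as a measure on the Polish space $C(D)$. Call an open ball in $D$ rational if its centre and radius are rational. For each rational ball, choose a continuous probability density with compact support inside it. Let $\mathcal D$ be this countable family.

Let $\mathcal R\subset C(D)^2$ be the Borel set of pairs $(x,x')$ such that $\bar S_J(x',\chi)\to\int\chi\,\tau'(x)^2$ for all $\chi\in\mathcal D$. By Lemma~\ref{recover}, $(X_t,X_{t+1})\in\mathcal R$ almost surely.

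\step{Step 1 (Locality)}
We claim that, for every open set $O\subset D$,
\begin{equation}\label{local}
(x,x'),(\tilde x,\tilde x')\in\mathcal R\ \text{ and }\ x'=\tilde x'\text{ on }O\quad\Longrightarrow\quad\tau'(x)^2=\tau'(\tilde x)^2\text{ on }O .
\end{equation}
Let $\chi\in\mathcal D$ be supported in $O$. By \eqref{kernel} below, $T_j(x'-\tilde x')$ decays faster than any power of $N$, uniformly on the support of $\chi$. Also $T_j(x'+\tilde x')$ is uniformly bounded. Hence $S_j(x',\chi)-S_j(\tilde x',\chi)\to0$, and so $\int\chi\,\tau'(x)^2=\int\chi\,\tau'(\tilde x)^2$. Shrinking the support of $\chi$ to a point of $O$ proves \eqref{local}.

\step{Step 2 (Local inversion)}
The open set $\mathcal U=\{y:\tau'(y)\tau''(y)\ne0\}$ is dense in $\R$. Otherwise $(\tau')^2$ would be constant on an interval, and $\tau$ would be affine there. The function $(\tau')^2$ is injective on each of the countably many components of $\mathcal U$.

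For $u\ne u'$, the variables $\xi_0(u)$ and $\xi_0(u)-\xi_0(u')$ are nondegenerate Gaussian. By independence of the noise and stationarity, $X_t(u)$ and $X_t(u)-X_t(u')$ have densities. In particular, almost surely $X_t$ takes distinct values at distinct rational points. It then maps every ball onto a nondegenerate interval, so $X_t^{-1}(\mathcal U)$ is open and dense.

Fix $n\ge1$. A label $\mathfrak l=(O,U_0,\dots,U_{n-1})$ consists of a rational ball and $n$ components of $\mathcal U$. There are countably many labels. Define the Borel set
\[
E_{\mathfrak l}=\big\{(x_0,\dots,x_n):\ (x_t,x_{t+1})\in\mathcal R\ \text{ and }\ x_t(\overline O)\subset U_t\ \text{ for all }t<n\big\}.
\]
A finite intersection of dense open sets contains the closure of a rational ball. Thus $(X_0,\dots,X_n)\in\bigcup_{\mathfrak l}E_{\mathfrak l}$ almost surely.

Suppose that two elements of $E_{\mathfrak l}$ have the same last coordinate. By \eqref{local}, the injectivity of $(\tau')^2$ on $U_t$, and downward induction on $t$, all their coordinates agree on $O$.

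\step{Step 3 (Conclusion)}
Choose a $\sigma$-compact subset of $E_{\mathfrak l}$ that has the same probability under $\Law(X_0,\dots,X_n)$. Let $\Pi_{\mathfrak l}$ be its projection onto $(x_0,x_n)$, which is again $\sigma$-compact. Then $(X_0,X_n)\in\bigcup_{\mathfrak l}\Pi_{\mathfrak l}$ almost surely.

By Step 2, for fixed $x_n$, all $x_0$ with $(x_0,x_n)\in\Pi_{\mathfrak l}$ take the same value at the centre of $O$. These $x_0$ form a $\pi$-null set, because the value of $X_0$ at that point has a density. By Fubini's theorem, $(\pi\otimes\pi)(\Pi_{\mathfrak l})=0$. Hence $\Law(X_0,X_n)$ and $\pi\otimes\pi$ are mutually singular, and $\beta(n)=1$.

If $(\tau')^2$ is injective, Lemma~\ref{recover} shows that $X_t$ is almost surely a measurable function of $X_{t+1}$. The event that $X_0(0)$ exceeds a median of its law has probability $1/2$. It agrees up to a null set with an event in $\sigma(X_n)$, so $\alpha(n)=1/4$.
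\end{proof}

\section{Technical lemmas}

The following lemmas are versions of known results, proved here in the form we use. The first is Harris' theorem, with the weighted-norm argument of Hairer and Mattingly (2011).

\begin{Lemma}\label{harris}
Let Assumption~\ref{a2} hold. Suppose that for every $R$ there are $n\ge0$, $m\ge1$ and a Borel set $G$ such that
\[
\inf_{x\in\mathbb B_R}\CP^n(x,G)>0,\qquad \sup_{x,x'\in G}\|\CP^m(x,\cdot)-\CP^m(x',\cdot)\|_{\TV}<1 .
\]
Then the conclusions of Theorem~\ref{main} hold.
\end{Lemma}

\begin{proof}
Put $b=\kappa/(1-\rho)$ and $w_*=4b/(1-\rho)$. Choose $R$ with $\{V\le w_*\}\subset\mathbb B_R$. Let the corresponding infimum be $\delta$ and the supremum be $1-c$. Put $\mathsf P=\CP^{n+m}$ and $\eta=c\delta^2$. Then $\mathsf PV\le\rho V+b$. Running two chains independently for the first $n$ steps shows that $\|\mathsf P(x,\cdot)-\mathsf P(x',\cdot)\|_{\TV}\le1-\eta$ for $x,x'\in\mathbb B_R$.

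Let $\theta=\eta/(4b)$, and put $\|\omega\|_\theta=\int(\frac12+\theta V)\,d|\omega|$ for signed measures $\omega$. With $w=V(x)+V(x')$,
\[
\|\mathsf P(x,\cdot)-\mathsf P(x',\cdot)\|_\theta\le\|\mathsf P(x,\cdot)-\mathsf P(x',\cdot)\|_{\TV}+\theta(\rho w+2b).
\]
If $w\le w_*$, the right side is at most $1-\eta/2+\theta\rho w$. If $w>w_*$, it is at most $1+\theta w(1+\rho)/2$. In both cases it is at most $\lambda_*(1+\theta w)$ for a constant $\lambda_*<1$.

Let $\omega\ne0$ have total mass zero. Integrating the last bound against $\omega_+(dx)\,\omega_-(dx')/\omega_+(\CH)$ gives $\|\omega\mathsf P\|_\theta\le\lambda_*\|\omega\|_\theta$. Thus $\mathsf P$ is a contraction on the complete space of probability measures that integrate $V$. Let $\pi$ be its fixed point. Since $\pi\CP$ is also a fixed point, $\pi\CP=\pi$. Moreover,
\[
\|\CP^t(x,\cdot)-\pi\|_{\TV}\le\lambda_*^{\lfloor t/(n+m)\rfloor}\Big(1+\theta V(x)+\theta\int V\,d\pi\Big).
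\]
Uniqueness among all invariant distributions follows by dominated convergence.
\end{proof}

\begin{Lemma}\label{calc}
Let $\gamma$ be a H\"older exponent, and let $M=\lceil\gamma\rceil$.
\begin{itemize}
\item[(i)] For smooth $F$ on $D\times\R$ and $x\in C^\gamma$,
\[
\|F(\cdot,x)\|_{C^\gamma}\lesssim[F]_M(1+\|x\|_\infty)^M(1+\|x\|_{C^\gamma}).
\]
\item[(ii)] Let $0<\sigma<\gamma$ and $b\in C^\gamma$. For every trigonometric polynomial $g$ of degree at most $N$, with $N\ge1$,
\[
\|bg\|_{H^\sigma}\lesssim N^\sigma\big(\|b\|_\infty+N^{-\gamma}\|b\|_{C^\gamma}\big)\|g\| .
\]
\end{itemize}
The constants depend only on $d$, $\gamma$ and $\sigma$.
\end{Lemma}

\begin{proof}
(i) Put $A=1+\|x\|_\infty$, $A'=1+\|x\|_{C^\gamma}$ and $\vartheta=\gamma-\lfloor\gamma\rfloor$. By interpolation, each derivative or H\"older seminorm of $x$ of order $q\le\gamma$ is $O(A(A'/A)^{q/\gamma})$.

A derivative of $F(\cdot,x)$ of order at most $M-1$ is a sum of products. Each product consists of a factor $(\partial F)(\cdot,x)$ and at most $M-1$ derivatives of $x$, of total order at most $M-1$. The first factor has supremum $O([F]_MA)$ and $\vartheta$-H\"older seminorm $O([F]_MA^2(A'/A)^{\vartheta/\gamma})$. Hence the $C^\vartheta$ norm of each product is $O([F]_MA^{M+1}(A'/A))$, as claimed.

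(ii) By Jackson's theorem there are trigonometric polynomials $p_i$ of degree at most $2^iN$ with $\|b-p_i\|_\infty\lesssim(2^iN)^{-\gamma}\|b\|_{C^\gamma}$. Write $b=p_0+\sum_{i\ge1}(p_i-p_{i-1})$. The product of $g$ with the $i$-th term has degree at most $2^{i+1}N$. Its $H^\sigma$ norm is therefore $O((2^iN)^\sigma)$ times its $L^2$ norm. Sum over $i$, using $\sigma<\gamma$.
\end{proof}

The last lemma is an elementary form of the paralinearization of Bony (1981).

\begin{Lemma}\label{para}
Let $N=2^j$ and $L_je_k=\varphi_j(k/N)e_k$. Suppose that the $\varphi_j$ are smooth, real, even and supported in $\{1\le|\omega|\le2\}$, with each derivative bounded uniformly in $j$. If $x\in C^\gamma$ and $\tau\in C^\infty(\R)$, then
\[
\|L_jx\|_\infty=O(N^{-\gamma}),\qquad \|L_j\tau(x)-\tau'(x)L_jx\|_\infty=O\big(N^{-\gamma-\min(\gamma,1)}\big).
\]
\end{Lemma}

\begin{proof}
For a continuous periodic function $g$,
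\begin{equation}\label{kernel}
L_jg(u)=\int_{\R^d}\widehat\varphi_j(z)\,g(u+z/N)\,dz .
\end{equation}
The Fourier transforms $\widehat\varphi_j$ are bounded in the Schwartz space, and all their moments vanish. Suppose that $|g(u+z)-P(z)|\lesssim|z|^q$ for $|z|\le1$, where $g$ is bounded and $P$ is a polynomial of degree at most $q$ with bounded coefficients. The same estimate then holds for all $z$, and \eqref{kernel} gives $|L_jg(u)|\lesssim N^{-q}$.

Fix $u$, and write $x(u+z)=P_u(z)+\varrho_u(z)$. Here $P_u$ is the Taylor polynomial of degree $\lfloor\gamma\rfloor$, and $|\varrho_u(z)|\lesssim|z|^\gamma$. This proves the first bound.

For the second bound, let $g=\tau(x)-\tau'(x(u))\,x$ and $q=\gamma+\min(\gamma,1)$. By the mean value theorem, for some $y$ between $P_u(z)$ and $x(u+z)$,
\[
g(u+z)=\big\{\tau(P_u(z))-\tau'(x(u))P_u(z)\big\}+\big\{\tau'(y)-\tau'(x(u))\big\}\varrho_u(z).
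\]
For $|z|\le1$ we have $|y-x(u)|\lesssim|z|^{\min(\gamma,1)}$, so the second term is $O(|z|^q)$. The first term is smooth in $z$, with derivatives on $|z|\le1$ bounded uniformly in $u$. It therefore differs from its Taylor polynomial of degree $\lfloor q\rfloor$ by $O(|z|^q)$. Hence $|L_jg(u)|\lesssim N^{-q}$, uniformly in $u$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allam, A. and Mourid, T. (2002). Geometric absolute regularity of Banach space-valued autoregressive processes. \emph{Statist. Probab. Lett.} 60, 241--252.

Anderes, E. (2010). On the consistent separation of scale and variance for Gaussian random fields. \emph{Ann. Statist.} 38, 870--893.

Andrews, D. W. K. (1984). Non-strong mixing autoregressive processes. \emph{J. Appl. Probab.} 21, 930--934.

Barashkov, N. and Gubinelli, M. (2020). A variational method for $\Phi^4_3$. \emph{Duke Math. J.} 169, 3339--3415.

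Bony, J.-M. (1981). Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. \emph{Ann. Sci. \'Ecole Norm. Sup.} 14, 209--246.

Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.

Coe, J. and Tolomeo, L. (2024). Sharp quasi-invariance threshold for the cubic Szeg\H{o} equation. arXiv:2404.14950.

Da Prato, G. and Zabczyk, J. (2014). \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed. Cambridge University Press.

Davydov, Yu. A. (1973). Mixing conditions for Markov chains. \emph{Theory Probab. Appl.} 18, 312--328.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2494--2524.

Fernique, X. (2003). Extension du th\'eor\`eme de Cameron--Martin aux translations al\'eatoires. \emph{Ann. Probab.} 31, 1296--1304.

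Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Springer, Basel.

Jak\v si\'c, V., Nersesyan, V., Pillet, C.-A. and Shirikyan, A. (2015). Large deviations and Gallavotti--Cohen principle for dissipative PDEs with rough noise. \emph{Comm. Math. Phys.} 336, 131--170.

Mattingly, J. C., Romito, M. and Su, L. (2022). The Gaussian structure of the singular stochastic Burgers equation. \emph{Forum Math. Sigma} 10. arXiv:2104.07492.

Okazaki, Y. and Sato, H. (1994). Distinguishing a sequence of random variables from a random translate of itself. \emph{Ann. Probab.} 22, 1092--1096.

Pillai, N. S. (2026). Microergodicity implies orthogonality of Mat\'ern fields on bounded domains in $\R^4$. arXiv:2603.23959.

Suzuki, S. and Terada, Y. (2026). Exponential mixing properties of nonlinear functional autoregressive models. arXiv:2605.25633.

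Zhu, T. and Politis, D. (2017). Kernel estimates of nonparametric functional autoregression models and their bootstrap approximation. \emph{Electron. J. Stat.} 11, 2876--2906.

\endgroup
\end{document}
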